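# Generic convergence of local solutions in the smooth approximation of non-convex joint chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-convex chance constrained optimization (CCOPT) problems are often replaced by smooth nonlinear programs (NLPs) whose feasible points satisfy the chance constraints. These NLPs are usually solved only locally, and limits of their local solutions need not be local solutions of CCOPT. This article proves that, for almost every linear perturbation of the objective and almost all reliability levels, the set of all local solutions of the NLPs converges, with an explicit rate, to the finite set of local solutions of CCOPT. The result covers logistic smoothing, every rapidly decaying $C^1$ density, and joint constraints whose probability function is not differentiable at the solutions. It assumes $C^2$ data of polynomial growth, a compact convex subanalytic decision set and a Mangasarian–Fromovitz condition. The random inequalities must either be transversal with a bounded boundary, or convex in the uncertainty with a Slater point. Jointly imposed inequalities must also be analytic in the first case and semialgebraic in the second. For globally subanalytic data and a spline smoothing, the local solutions correspond one-to-one and the error is linear in the smoothing parameter. Examples show that neither the perturbation nor transversality can be omitted.

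**Keywords:** joint chance constraints; non-convex optimization; smooth approximation; local solutions; non-Gaussian distribution

## 1. Introduction

A chance constraint requires a decision to satisfy uncertain restrictions with a prescribed reliability. In process engineering and power system operation these restrictions are nonlinear, the uncertainties are often non-Gaussian, and several restrictions must hold simultaneously. This leads to the problem

$$
\text{(CCOPT)}\qquad \min_{u\in\mathcal U}\ J(u):=F(u)+c^Tu
$$

subject to

$$
p_l(u):=\Pr\{g_{lj}(u,\xi)\le 0,\ j=1,\dots,q_l\}\ge\alpha_l,\qquad l=1,\dots,L .
$$

Here $\mathcal U\subset\mathbb R^m$, the random vector $\xi\in\mathbb R^n$ has density $\phi$, and $\alpha\in(0,1)^L$. The function $F$ may be an expected cost, and $c\in\mathbb R^m$ is a linear perturbation. A constraint is *single* if $q_l=1$ and *joint* otherwise. The feasible set is denoted by $\mathcal K$.

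Geletu et al. (2015) approximate single chance constraints by a logistic function with a parameter $\tau\searrow0$. Their Theorem 4.4 makes two assertions: local solutions of the approximating problems accumulate at local solutions of CCOPT, and every strict local solution of CCOPT is such a limit. Joint constraints are left as a question for further work.

The first assertion is the one that justifies using a local solver. However, it does not hold as stated, even for one linear Gaussian constraint (Example 5.1).

This article proves a corrected version of that theorem and extends it to joint constraints. Under the smoothness, transversality and analyticity conditions of Section 3.1 and a constraint qualification, the following hold for almost every $(c,\alpha)$.

- The limits of local solutions of the NLPs are exactly the local solutions of CCOPT. These are finitely many and have quadratic growth (Theorem 4.2).
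- For the logistic function, the Hausdorff distance between the two sets of local solutions is $O(\sqrt{\tau\log(1/\tau)})$.
- For globally subanalytic data and a spline smoothing, the two sets eventually have equally many points, paired at distance $O(\tau)$ (Theorem 4.3).

Differentiability of $p_l$ is not assumed. It can fail at the solution for an open set of parameters (Example 5.2). Compared with the original article, one more derivative is required of the data and $\mathcal U$ is convex.

Section 2 reviews related work. Section 3 introduces the approximations and estimates their curvature. Section 4 contains the convergence theorems, Section 5 gives examples, and Section 6 concludes.

## 2. State of the art in the smooth approximation of chance constraints

Convergence of global solutions is known for many schemes. These include the difference-convex approximation of Hong, Yang, and Zhang (2011), its smooth variants (Hu, Hong, and Zhang 2013; Shan, Zhang, and Xiao 2014), the inner-outer method of Geletu et al. (2017), and the methods of Peña-Ordieres, Luedtke, and Wächter (2020) and van Ackooij et al. (2023).

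Several of these works also treat Karush–Kuhn–Tucker (KKT) points. Further first-order results are due to Kannan and Luedtke (2021), Cui, Liu, and Pang (2022) and van Ackooij et al. (2025). First-order convergence does not prevent local solutions from approaching a saddle point.

For local solutions, Geletu et al. (2017) and Kannan and Luedtke (2021) show that a strict local solution is a limit of *some* approximate local solutions. This does not control the other local solutions that a solver may return. To the best of the author's knowledge, no earlier theorem does so for non-differentiable joint probability functions.

Generic non-degeneracy under linear perturbations goes back to Spingarn and Rockafellar (1979). Drusvyatskiy, Ioffe, and Lewis (2016) and Davis and Drusvyatskiy (2022) develop it for non-smooth semialgebraic problems. Section 4.3 follows their idea of separating curvature along a manifold from sharp growth across it. Schechtman (2024) describes limits of gradients of smoothing families that are definable in an o-minimal structure. Section 4.2 contains a second-order counterpart of that result.

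These tools do not apply directly here, because integrals involving a general density and a logistic function need not be definable. The main new step is to compare their Hessians with those of definable integrals. The comparison has a small *relative* error, although the Hessians may be unbounded as $\tau\searrow0$. It uses the divergence theorem, as do the gradient formulas of Uryasev (1995).

## 3. A general smooth approximation

### 3.1. Assumptions on CCOPT

The following assumption is in force throughout.

**Assumption 3.1.**

1. The set $\mathcal U$ is compact, convex and subanalytic, for instance a polytope.
2. The functions $F$ and $g_{lj}$ are $C^2$. The first and second derivatives of $g_{lj}$ grow at most polynomially in $\xi$, locally uniformly in $u$.
3. The density $\phi$ is $C^1$ on $\mathbb R^n$. Both $\phi$ and $\nabla\phi$ decay faster than every power of $|\xi|^{-1}$.

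Gaussian and lognormal densities qualify, as do Gamma and Beta densities with shape parameters greater than two. Each $p_l$ is upper semi-continuous, so $\mathcal K$ is compact.

When one constraint is considered, the index $l$ is dropped and $g:=\max_j g_j$.

**Definition 3.2.** A point $\bar u\in\mathcal U$ is *admissible* if each chance constraint satisfies (A) or (B).

**(A) Bounded transversal case.**

- For some $t_0>0$ and some neighbourhood $W$ of $\bar u$, the set $\{\xi\in\operatorname{supp}\phi: |g(u,\xi)|\le t_0\text{ for some }u\in W\}$ is bounded.
- For each $\xi\in\operatorname{supp}\phi$ with $g(\bar u,\xi)=0$, some vector has a positive inner product with every $\nabla_\xi g_j(\bar u,\xi)$ for which $g_j(\bar u,\xi)=0$.
- If $q>1$, the functions $g_j$ are real analytic.

**(B) Convex case.**

- The functions $g_j(u,\cdot)$ are convex for $u$ near $\bar u$.
- There is $\xi_0$ with $g(\bar u,\xi_0)<0$.
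- If $q>1$, the functions $g_j$ are semialgebraic, for instance polynomial.

For $q=1$, the transversality condition in (A) is the condition $\nabla_\xi g\ne0$ of Geletu et al. (2015, Assumption 4.5). For $q>1$, the active gradients may be linearly dependent. Neither case requires convexity in $u$.

### 3.2. The approximating problems

**Assumption 3.3.** The function $\theta$ is a $C^1$ probability density on $\mathbb R$ with $\theta(s)+|\theta'(s)|\le C(1+|s|)^{-4}$, and $w(s):=\int_s^\infty\theta$. The functions $a(\tau)$ and $\delta(\tau)$ satisfy

$$
a(\tau)\to1,\qquad \delta(\tau)\to0\qquad(\tau\searrow0),\qquad\qquad a(\tau)\bigl[1-w(\delta(\tau)/\tau)\bigr]\ge1 .
$$

The function $\delta$ is definable in the sense of Section 3.3. For example, it may be built from arithmetic operations, $\exp$ and $\log$.

Define

$$
P_l(\tau,u):=E\Bigl[\prod_{j=1}^{q_l}w\Bigl(\frac{g_{lj}(u,\xi)+\delta(\tau)}{\tau}\Bigr)\Bigr],\qquad
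\psi_l(\tau,u):=a(\tau)\,[1-P_l(\tau,u)],
$$

and put $\psi_l(0,u):=1-p_l(u)$. The approximating problem is

$$
(\mathrm{NLP}_\tau)\qquad \min J(u)\quad\text{subject to}\quad u\in M(\tau):=\{u\in\mathcal U:\psi_l(\tau,u)\le1-\alpha_l\text{ for all }l\}.
$$

Thus $\mathrm{NLP}_0$ is CCOPT. If some $g_{lj}$ is positive, the product is at most $w(\delta/\tau)$. Hence $\psi_l\ge1-p_l$ and $M(\tau)\subset\mathcal K$.

Errors will be measured by

$$
\beta(\tau):=\tau+|\delta(\tau)|+|a(\tau)-1|,\qquad\beta(0):=0.
$$

Two choices are of particular interest.

- **Logistic smoothing.** Take $w(s)=1/(1+e^s)$, $a=1+\tau m_1$ and $\delta=-\tau\log(\tau m_2)$, with constants $0<m_2\le m_1$. For a single constraint,
$$\psi(\tau,u)=E\Bigl[\frac{1+\tau m_1}{1+\tau m_2e^{-g(u,\xi)/\tau}}\Bigr],$$
which is the approximation of Geletu et al. (2015). Here $\beta(\tau)=O(\tau\log(1/\tau))$.
- **Spline smoothing.** Take $\theta(s)=30s^2(1+s)^2$ on $[-1,0]$ and zero elsewhere, with $a=1$ and $\delta=0$. Here $\beta(\tau)=\tau$.

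### 3.3. Definable functions

*Definable* means definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. This structure contains $\exp$, $\log$ and the globally subanalytic functions. The latter include semialgebraic functions and restrictions of analytic functions to compact semialgebraic sets. The following facts are standard (van den Dries and Miller 1996).

- Sets described by first-order formulas in definable data are definable. A definable family of non-empty sets has a definable selection.
- A definable function of $\tau$ has a limit in $[-\infty,\infty]$ as $\tau\searrow0$. A definable property of $\tau$ is eventually true or eventually false.
- A definable set either contains a ball or has a closure of Lebesgue measure zero.
- Given finitely many definable functions on a definable set and $r\in\mathbb N$, the set splits into finitely many definable *cells* on which the functions are $C^r$. After a permutation of coordinates, each cell is the graph of a $C^r$ map on an open subset of some $\mathbb R^d$.

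One further result is needed (Cluckers and Miller 2011, Theorem 1.3). If $f(x,y)$ is globally subanalytic and integrable in $y$ for every $x$, then $\int f(x,y)\,dy$ is a finite sum of products of globally subanalytic functions and their logarithms. In particular, it is definable.

A family $h_\tau$ of $C^2$ functions on a ball is called *tame* if it is definable in $(\tau,u)$ and converges uniformly as $\tau\searrow0$. Its limit is written $h_0$.

### 3.4. Properties of the approximation

Fix an admissible point $\bar u$ and one chance constraint. The letter $C$ denotes constants that do not depend on $\tau$ or $\varepsilon$.

**Lemma 3.4.** There are an open ball $B$ around $\bar u$, a number $t_0>0$, a $C^1$ vector field $\eta(\xi)$ and a semialgebraic $C^1$ function $\zeta:\mathbb R^n\to[0,1]$ with the following properties for all $u\in\bar B$.

1. $b_j:=\eta^T\nabla_\xi g_j\ge1$ whenever $\xi\in\operatorname{supp}\zeta$ and $g_j(u,\xi)\ge-t_0$.
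2. $\zeta(\xi)=1$ whenever $\xi\in\operatorname{supp}\phi$ and $|g(u,\xi)|\le t_0$.
3. The derivatives of $\eta$ and $\zeta$ are bounded.
4. If $q>1$, each $g_j$ is globally subanalytic on $\bar B\times\operatorname{supp}\zeta$.

The admissible points form a relatively open subset of $\mathcal U$.

*Proof.* In case (B), choose $B$ and $t_0$ so that $g(u,\xi_0)\le-2t_0$ on $\bar B$. Put $\zeta=1$ and $\eta=(\xi-\xi_0)/t_0$. Convexity gives $b_j\ge[g_j(u,\xi)-g_j(u,\xi_0)]/t_0$, which proves (1).

In case (A), the set $\Sigma=\{\xi\in\operatorname{supp}\phi:g(\bar u,\xi)=0\}$ is compact. A partition of unity gives a smooth, compactly supported $\eta$ with $b_j(\bar u,\xi)\ge2$ for $\xi\in\Sigma$ and all active $j$. By compactness, the inequality in (1) holds for $\xi$ in a neighbourhood of $\Sigma$ when $B$ and $t_0$ are small. Choose $\zeta$ with compact support in that neighbourhood and equal to one near $\Sigma$. The boundedness condition gives (2) after $B$ and $t_0$ are decreased.

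Properties (3) and (4) hold in both cases. Openness is immediate in case (B) and follows from (1) and (2) in case (A). ∎

Let $\kappa$ be a $C^1$ function supported in $[-t_0,t_0]$, and set

$$
v(t):=\int_t^\infty\kappa,\qquad V(t_1,\dots,t_q):=\prod_jv(t_j).
$$

The function $V$ and its partial derivatives $V_i,V_{ij}$ are always evaluated at $(g_1,\dots,g_q)$. On $\operatorname{supp}\zeta$, one has $b_i\ge1$ wherever $V_i\neq0$ or $V_{ij}\ne0$. Replace $b_i$ by a $C^1$ truncation that is at least $1/2$ and agrees with $b_i$ where $b_i\ge1$. This leaves $V_ib_i$ and $V_{ij}b_i$ unchanged on $\operatorname{supp}\zeta$.

Dots denote derivatives in $u$ along a fixed unit vector. For a $C^1$ weight $\tilde\phi$, put

$$
Q(u):=\int V\zeta^2\tilde\phi\,d\xi,\qquad r_i:=\frac{\dot g_i}{b_i},\qquad
E_i:=\ddot g_i\,\zeta^2\tilde\phi-\operatorname{div}_\xi\bigl(b_ir_i^2\zeta^2\tilde\phi\,\eta\bigr).
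$$

Define also

$$
\omega:=(1+|\xi|^2)^{-N},\qquad \|\tilde\phi\|:=\sup\frac{|\tilde\phi|+|\nabla\tilde\phi|}{\omega},\qquad \nu:=\zeta\,(1+|\xi|^2)^{N_0}\omega .
$$

By polynomial growth, $N_0$ can be chosen independently of $N$ so that

$$
|\dot g_i\zeta^2\tilde\phi|+|E_i|\le C\|\tilde\phi\|\,\nu. \tag{1}
$$

Now fix an integer $N$ so large that the integrals below converge and integration by parts produces no boundary terms.

**Lemma 3.5 – Curvature formula.** If $\|\tilde\phi\|<\infty$, then

$$
-\ddot Q=\sum_i\int(-V_i)E_i\,d\xi+R,\qquad
R:=\sum_{i<j}\int V_{ij}b_ib_j(r_i-r_j)^2\zeta^2\tilde\phi\,d\xi. \tag{2}
$$

If $\kappa\ge0$, then $-V_i\ge0$, $V_{ij}\ge0$ for $i\neq j$, and

$$
\sum_i\int(-V_i)\,\nu\,d\xi\le C\Bigl(\int\kappa\Bigr)^q, \tag{3}
$$

with $C$ independent of $\kappa$.

*Proof.* Differentiation under the integral gives

$$
\ddot Q=\int\Bigl(\sum_iV_i\ddot g_i+\sum_{i,j}V_{ij}b_ib_jr_ir_j\Bigr)\zeta^2\tilde\phi\,d\xi .
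$$

By symmetry of $V_{ij}$,

$$
\sum_{i,j}V_{ij}b_ib_jr_ir_j=\sum_ib_ir_i^2\sum_jV_{ij}b_j-\sum_{i<j}V_{ij}b_ib_j(r_i-r_j)^2 .
$$

Since $\sum_jV_{ij}b_j=\eta^T\nabla_\xi V_i$, integration by parts yields (2).

The signs follow from the product form of $V$. Finally,

$$
\sum_i\int(-V_i)\nu\le\sum_i\int(-V_i)b_i\nu=-\int\nu\,\eta^T\nabla_\xi V=\int V\operatorname{div}(\nu\eta),
$$

and $0\le V\le(\int\kappa)^q$. ∎

Thus the only possibly unbounded part of the curvature is $R$, and $R$ is monotone in a non-negative kernel and weight. This gives the comparison announced in Section 2.

**Proposition 3.6.** Every admissible point lies in an open ball $B$ on which there is a tame family $h_\tau$ with uniformly bounded gradients and the following properties. Here $\psi_\tau$ stands for any of the functions $\psi_l(\tau,\cdot)$.

- **(S1)** There is $\rho>0$ such that, for small $\tau>0$,
$$|\psi_\tau-\psi_0|\le C\beta(\tau),\qquad|\nabla\psi_\tau|\le C,\qquad\nabla^2\psi_\tau\succeq-\rho\,\mathrm{Id}.$$
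- **(S2)** For small $\tau>0$, one has $\pm\nabla^2\psi_\tau\preceq\nabla^2h_\tau$.
- **(S3)** For every $\varepsilon>0$ there is a tame family $\psi^\varepsilon_\tau$ such that, for small $\tau>0$,
$$|\nabla(\psi_\tau-\psi_\tau^\varepsilon)|\le\varepsilon,\qquad \pm\nabla^2(\psi_\tau-\psi^\varepsilon_\tau)\preceq\varepsilon\nabla^2h_\tau .$$

*Proof.* It suffices to treat one constraint, since the families $h_\tau$ can be added on a common ball.

*Step 1: localization.* Let $\chi$ be a semialgebraic $C^1$ cut-off with values in $[0,1]$, supported in $[-t_0,t_0]$ and equal to one near zero. Write $Q_\tau[\tilde\theta,\tilde\phi]$ for the function $Q$ formed with

$$
\kappa(t)=\tau^{-1}\tilde\theta\bigl((t+\delta)/\tau\bigr)\chi(t).
$$

For $\tilde\theta=\theta$, the difference $w((t+\delta)/\tau)-v(t)$ and its first derivative are $O(\tau^3)$, and its second derivative is $O(\tau^2)$. The $i$th derivatives of the individual factors are $O(\tau^{-i})$. Consequently, $P(\tau,\cdot)-E[V]=O(\tau)$ in $C^2(\bar B)$.

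If $\xi\in\operatorname{supp}\phi$ and $\zeta(\xi)\ne1$, then $|g(\cdot,\xi)|>t_0$ on $\bar B$, so $V$ is constant in $u$. Therefore

$$
P(\tau,\cdot)=Q_\tau[\theta,\phi]+\text{const}(\tau)+O(\tau)\quad\text{in }C^2(\bar B). \tag{4}
$$

*Step 2: proof of (S1).* The derivative bounds follow from (1)–(4) and $R\ge0$.

For the value bound, take $\kappa\ge0$ of mass one supported in $[0,t_0/2]$. Applying (3) to its translates shows that $t\mapsto E[V(g_1-t,\dots,g_q-t)]$ has derivative at most $C$ for $|t|\le t_0/2$. Let the support of $\kappa$ shrink to zero. Then $t\mapsto\Pr\{g\le t\}$ is Lipschitz near zero, uniformly on $B$. Hence $\Pr\{|g|\le t\}\le Ct$ for all $t>0$. Since

$$
P(\tau,u)=\int\Pr\{g_j\le\tau s_j-\delta\text{ for all }j\}\prod_j\theta(s_j)\,ds
$$

and $\theta$ has a first moment, $|P-p|\le C(\tau+|\delta|)$.

*Step 3: proof of (S2) and (S3) for $q>1$.* Put $\theta^0(s)=1/(1+s^2)$. By cutting off and approximating with polynomials, choose compactly supported semialgebraic $C^1$ functions with

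$$
|\theta-\theta^\varepsilon|\le\varepsilon\theta^0,\qquad\|\phi-\phi^\varepsilon\|\le\varepsilon\qquad(0<\varepsilon\le1).
$$

Set $Q_\tau=Q_\tau[\theta,\phi]$, $Q^\varepsilon_\tau=Q_\tau[\theta^\varepsilon,\phi^\varepsilon]$ and $Q^0_\tau=Q_\tau[\theta^0,\omega]$. The same superscripts are used for the associated quantities.

The last two families have the form

$$
\iint\prod_j\bigl[\mathbf 1_{\{g_j\le t_j\}}\kappa(t_j)\bigr]\zeta^2\tilde\phi\,dt\,d\xi ,
$$

with an integrand that is globally subanalytic in $(u,\tau,\delta,t,\xi)$. They are therefore definable, also after substituting $\delta=\delta(\tau)$.

By Lemma 3.4(1), the set $\{\xi\in\operatorname{supp}\zeta:g(u,\xi)=0\}$ is Lebesgue null. Outside this set, $V$ converges to $(\int\tilde\theta)^q\mathbf 1_{\{g(u,\xi)<0\}}$ along every sequence $(u_k,\tau_k)\to(u,0)$. Dominated convergence and compactness of $\bar B$ give uniform convergence. So $Q^0_\tau$ and $Q^\varepsilon_\tau$ are tame.

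One has $|\kappa-\kappa^\varepsilon|\le\varepsilon\kappa^0$ and $|\kappa|+|\kappa^\varepsilon|\le C\kappa^0$, and likewise for $v$. Telescoping the products gives

$$
|V_i-V_i^\varepsilon|\le C\varepsilon(-V_i^0),\qquad |V_{ij}-V_{ij}^\varepsilon|\le C\varepsilon V^0_{ij}\quad(i\ne j).
$$

It follows from (1)–(3) that

$$
|\dot Q_\tau-\dot Q^\varepsilon_\tau|\le C\varepsilon,\qquad
|\ddot Q_\tau-\ddot Q_\tau^\varepsilon|\le C\varepsilon(1+R^0),\qquad
|\ddot Q_\tau|\le C(1+R^0).
$$

They also give $|\dot Q^0_\tau|\le C$ and $R^0\le-\ddot Q^0_\tau+C$.

Take $h_\tau=C_1(C_2|u|^2-Q^0_\tau)$ with large constants, so that $\ddot h_\tau\ge C_1(1+R^0)$. Take $\psi_\tau^\varepsilon=-Q_\tau^\varepsilon$. Then (4) and $a(\tau)\to1$ give (S2) and, after rescaling $\varepsilon$, (S3).

*Step 4: proof of (S2) and (S3) for $q=1$.* Now $R=0$, and

$$
-\ddot Q_\tau=\int\kappa(g)\,\zeta E'\,d\xi,
$$

where $E'(u,\xi)$ is continuous and decays rapidly in $\xi$. By (3), replacing $E'$ with a suitable smooth compactly supported function changes this integral by an arbitrarily small amount, uniformly in $u$ and $\tau$. After the replacement, the integral equals

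$$
\int v(g)\operatorname{div}(\zeta E'\eta/b_1)\,d\xi ,
$$

which converges uniformly by the argument of Step 3. Thus the Hessians are uniformly Cauchy, and $\psi_\tau\to\psi_0$ in $C^2(\bar B)$. Take $h_\tau=C|u|^2$, and let $\psi^\varepsilon_\tau$ be a fixed polynomial close to $\psi_0$ in $C^2(\bar B)$. ∎

## 4. Sequential approximation of CCOPT and convergence properties

By (S1), the functions $\psi_l(\tau,\cdot)+\frac\rho2|\cdot|^2$ are convex on $B$ for all small $\tau\ge0$. This property is called *weak convexity*. In particular, $p_l$ has directional derivatives $p_l'(u;e)$. A vector $z$ belongs to the Clarke subdifferential $\partial\psi_l(\tau,u)$ exactly when

$$
\psi_l(\tau,u')\ge\psi_l(\tau,u)+z^T(u'-u)-\tfrac\rho2|u'-u|^2\qquad(u'\in B). \tag{5}
$$

A *KKT pair* $(u,\lambda)$ of $\mathrm{NLP}_\tau$ consists of $u\in M(\tau)$ and $\lambda\ge0$, vanishing on inactive constraints, such that

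$$
0\in\nabla J(u)+\sum_l\lambda_l\,\partial\psi_l(\tau,u)+N_{\mathcal U}(u).
$$

Here $N_{\mathcal U}$ is the normal cone.

### 4.1. Approximability of local solutions

**Definition 4.1 – MFCQ.** An admissible point $\bar u\in\mathcal K$ satisfies the Mangasarian–Fromovitz constraint qualification if there is $\tilde u\in\mathcal U$ with $p_l'(\bar u;\tilde u-\bar u)>0$ for all $l$ such that $p_l(\bar u)=\alpha_l$.

Let $X(\tau)$ be the set of all local minimizers of $\mathrm{NLP}_\tau$. No lower bound is imposed on the size of the neighbourhoods in which they are optimal.

**Theorem 4.2 – Convergence of all local solutions.** Under Assumptions 3.1 and 3.3, there is a Lebesgue null set $\mathcal N\subset\mathbb R^m\times(0,1)^L$ such that the following hold for every $(c,\alpha)\notin\mathcal N$.

**(1)** If $\bar u\in\mathcal K$ is admissible and satisfies MFCQ, these statements are equivalent:

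- (a) There are $\tau_k\searrow0$ and $u_k\in X(\tau_k)$ with $u_k\to\bar u$.
- (b) The point $\bar u$ is a local minimizer of CCOPT.
- (c) For some $\mu_0>0$, one has $J(u)\ge J(\bar u)+\mu_0|u-\bar u|^2$ for all $u\in\mathcal K$ near $\bar u$.
- (d) For all small $\tau>0$ there is $u_\tau\in X(\tau)$, with $|u_\tau-\bar u|=O(\sqrt{\beta(\tau)})$.

**(2)** If $\mathcal K\neq\emptyset$ and all its points are admissible and satisfy MFCQ, then $X(0)$ is finite and the Hausdorff distance satisfies

$$
d_H\bigl(X(\tau),X(0)\bigr)=O\bigl(\sqrt{\beta(\tau)}\bigr).
$$

**Theorem 4.3 – One-to-one correspondence.** Let Assumption 3.1 hold and use the spline smoothing. Suppose that $F$ and $p_l$ are definable on $\mathcal U$, and that $\psi_l$ is definable on $(0,1)\times\mathcal U$. For almost every $(c,\alpha)$ such that all points of $\mathcal K$ are admissible, the following holds. For all small $\tau$, the sets $X(\tau)$ and $X(0)$ have the same finite number of points, and these can be paired at distance $O(\tau)$.

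Theorem 4.3 does not assume MFCQ. By Section 3.3, its definability hypothesis holds in each of the following cases.

- The functions $F$, $\phi$ and $g_{lj}$ are globally subanalytic. This includes polynomial models with independent Beta variables whose parameters are rational and greater than two.
- These functions are analytic and, for each $l$, the set of $\xi$ with $\max_jg_{lj}(u,\xi)\le0$ for some $u\in\mathcal U$ is bounded. This allows Gaussian densities.

The two theorems are proved in Sections 4.4 and 4.5.

### 4.2. Convergence of second derivatives

The Hessians of $\psi_\tau$ need not converge. This section shows that second derivatives do converge along suitably chosen surfaces.

The following observation is used repeatedly.

> $(*)$ Suppose that, for each $y$ in a ball, a definable property of $(y,\tau)$ holds for all small $\tau>0$. Then it holds on $Y'\times(0,\tau_1)$ for some smaller ball $Y'$ and some $\tau_1>0$.

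Indeed, the largest valid threshold in $(0,1]$ is a positive definable function of $y$, so it is continuous on some ball.

**Lemma 4.4.** Let $G(y,\tau)$ be a definable map, with $y$ in an open ball, that converges pointwise to a finite limit $G_0(y)$ as $\tau\searrow0$. For every $\varepsilon>0$ there is a smaller ball on which, for all small $\tau$, the maps $G(\cdot,\tau)$ and $G_0$ are $C^2$ and have $C^2$ distance at most $\varepsilon$.

*Proof.* The set where $G$ is not locally $C^2$ is definable and null. Its fibres over almost all $y$ are null and hence finite. By $(*)$, one may assume after shrinking the domain that $G$ and $G_0$ are $C^2$.

Consider one component and one partial derivative $\partial_i$ in $y$. The limit of $\partial_iG(y,\tau)$ exists in $[-\infty,\infty]$. Suppose it exceeds $\partial_iG_0(y)$ on a non-null set. By $(*)$, there is then $s>0$ with $\partial_iG>\partial_iG_0+s$ on a ball for all small $\tau$. Integration along a segment contradicts pointwise convergence. The opposite inequality is excluded in the same way.

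So the first derivatives converge pointwise on a smaller ball. Repeat the argument for the second derivatives, and then apply $(*)$ to the required bound. ∎

**Proposition 4.5.** Let $B$ be a ball from Proposition 3.6. The set $\mathcal U\cap B$ is a finite disjoint union of cells, each parametrized after a permutation of coordinates by a $C^2$ map

$$
\sigma(y)=(y,s(y)),\qquad y\in Y\subset\mathbb R^d,\quad Y\text{ open},
$$

such that each $p_l\circ\sigma$ has a locally Lipschitz gradient. Moreover, almost every $y\in Y$ is *good*, in the following sense.

- **(G1)** Each $\nabla(p_l\circ\sigma)$ is differentiable at $y$.
- **(G2)** As $y'\to y$, the directional derivatives of $p_l$ and of $\operatorname{dist}(\cdot,\mathcal U)$ at $\sigma(y')$ converge to those at $\sigma(y)$, uniformly over unit directions.
- **(G3)** Let $\tau_k\searrow0$ and $u_k\in\mathcal U$ with $u_k\to\sigma(y)$. There are $C^2$ maps $\gamma_k$ from neighbourhoods of $y$ into $\mathcal U$, with $\gamma_k(y)=u_k$, such that the first and second derivatives at $y$ of $\gamma_k$ and $\psi_l(\tau_k,\gamma_k(\cdot))$ converge to those of $\sigma$ and $\psi_l(0,\sigma(\cdot))$.

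*Proof.* Choose $C^2$ cells on which $h_0$ is $C^2$. A zero-dimensional cell is trivially good, so let $d\ge1$. Let $\varepsilon$ run through $1,1/2,1/3,\dots$

*Step 1: regularity and (G1).* By (S2) and (S3), the functions

$$
h_0\pm\psi_0\qquad\text{and}\qquad\varepsilon h_0\pm(\psi_0-\psi_0^\varepsilon)
$$

are convex, with Lipschitz constants $C$ and $C\varepsilon$ respectively. Composing a convex Lipschitz function with $\sigma$ gives a locally weakly convex function, whose modulus is proportional to the Lipschitz constant. Since $h_0\circ\sigma$ is $C^2$, both $\psi_0\circ\sigma$ and its negative are locally weakly convex. Hence its gradient exists and is locally Lipschitz.

The same argument shows that $\nabla[(\psi_0-\psi_0^\varepsilon)\circ\sigma]$ has local Lipschitz constant $C\varepsilon$. For almost every $y$, each of the definable functions $\psi_0^\varepsilon\circ\sigma$ is $C^2$ near $y$. Letting $\varepsilon\to0$ proves (G1). It also shows that the first two derivatives of $\psi_0\circ\sigma$ and $\psi_0^\varepsilon\circ\sigma$ at $y$ differ by at most $C\varepsilon$.

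*Step 2: (G2).* Fix a direction $e$. The directional derivatives $(h_0\pm\psi_0)'(u;e)$ of the two convex functions are upper semi-continuous in $u$. Their sum $2h_0'(\sigma(y);e)$ is definable in $y$, so it is continuous at almost every $y$. At such a point both summands are continuous, and hence so is $\psi_0'(\sigma(\cdot);e)$.

The directional derivative of the distance function is itself definable, so it is also continuous almost everywhere along the cell. Use a countable dense set of directions and the uniform Lipschitz dependence on $e$ to obtain (G2).

*Step 3: surfaces for the tame families.* Fix $\varepsilon$ and put

$$
G_\tau(u):=\bigl(u,h_\tau(u),\psi^\varepsilon_{1,\tau}(u),\dots,\psi^\varepsilon_{L,\tau}(u)\bigr).
$$

Consider points $y$ near which $G_0\circ\sigma$ is $C^2$. Call $(u,\tau)$, with $u\in\mathcal U\cap B$, *suitable for $y$* if there is a $C^2$ map $\gamma$ near $y$ such that:

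- $\gamma$ takes values in the cell containing $u$, and $\gamma(y)=u$;
- the first two derivatives of $G_\tau\circ\gamma$ and $G_0\circ\sigma$ at $y$ differ by at most $\varepsilon$.

This property is definable, because $\gamma$ can be taken to be a polynomial of degree at most two followed by the parametrization of a cell.

The claim is that, for almost every $y$, all pairs $(u,\tau)$ close enough to $(\sigma(y),0)$ are suitable.

Otherwise the claim fails for all $y$ in a ball. For such $y$, consider the infimum of $|u-\sigma(y)|$ over those $u$ for which $(u,\tau)$ is unsuitable. It is definable in $\tau$ and has lower limit zero, so it tends to zero. Definable selection gives unsuitable pairs $(u(y,\tau),\tau)$ with $u(y,\tau)\to\sigma(y)$.

By $(*)$, after shrinking the ball, these pairs are defined for all $\tau$ below a common threshold and $u(y,\tau)$ lies in a single cell. The map $G_\tau(u(y,\tau))$ converges pointwise to $G_0(\sigma(y))$. By Lemma 4.4, on a smaller ball the map $\gamma=u(\cdot,\tau)$ shows that the pairs are suitable for small $\tau$. This contradiction proves the claim.

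*Step 4: (G3).* Fix $y$ outside the countably many null sets above. Let $\gamma$ belong to a suitable pair, with $\tau$ small enough for (S3). Put $D=\psi_\tau-\psi^\varepsilon_\tau$, and let primes denote derivatives at $y$ along a unit vector. Then

$$
\begin{aligned}
|(D\circ\gamma)''|&\le|\gamma'^T\nabla^2D\,\gamma'|+|\nabla D^T\gamma''|\\
&\le\varepsilon\,\gamma'^T\nabla^2h_\tau\,\gamma'+\varepsilon|\gamma''|\\
&=\varepsilon\bigl[(h_\tau\circ\gamma)''-\nabla h_\tau^T\gamma''+|\gamma''|\bigr]\le C\varepsilon .
\end{aligned}
$$

The last constant depends on $y$ but not on $\varepsilon$, because $h_\tau$ does not depend on $\varepsilon$. Also $|(D\circ\gamma)'|\le C\varepsilon$.

Together with Steps 1 and 3, this shows that the first two derivatives of $\psi_\tau\circ\gamma$ and $\psi_0\circ\sigma$ at $y$ differ by at most $C\varepsilon$. For a given sequence $(u_k,\tau_k)$, let $\varepsilon=\varepsilon_k$ tend to zero sufficiently slowly. This proves (G3). ∎

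### 4.3. Convergence properties of KKT points

**Lemma 4.6.** Let $\bar u\in\mathcal K$ be admissible and satisfy MFCQ. For small $\tau\ge0$ the following hold.

1. $M(\tau)$ contains a point within $C\beta(\tau)$ of $\bar u$.
2. In a fixed neighbourhood of $\bar u$, every local minimizer of $\mathrm{NLP}_\tau$ is a KKT point. The multipliers of all KKT points there are bounded, uniformly in $\tau$ and in bounded $c$.
3. Every limit $(\bar u,\lambda)$ of KKT pairs of $\mathrm{NLP}_{\tau_k}$, with $\tau_k\to0$, is a KKT pair of CCOPT.

*Proof.* Move the point $\tilde u$ of Definition 4.1 towards $\bar u$ until $\tilde u\in B$ and, for some $s_0>0$,

$$
\psi_l(0,\tilde u)+\rho|\tilde u-\bar u|^2\le1-\alpha_l-2s_0\qquad\text{for all }l.
$$

Weak convexity gives $\psi_l(0,\bar u+t(\tilde u-\bar u))\le1-\alpha_l-2s_0t$ for $0\le t\le1$. With (S1), this proves (1).

Let $u$ be near $\bar u$, and let constraint $l$ of $\mathrm{NLP}_\tau$ be active at $u$. By (5), every $z\in\partial\psi_l(\tau,u)$ satisfies $z^T(\tilde u-u)\le-s_0$.

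At a local minimizer, the Fritz John rule (Clarke 1983, Theorem 6.1.1) gives the KKT inclusion with a factor $\lambda_0\ge0$ in front of $\nabla J$ and $(\lambda_0,\lambda)\ne0$. Multiplying by $\tilde u-u$ yields

$$
s_0\sum_l\lambda_l\le\lambda_0\nabla J(u)^T(\tilde u-u).
$$

Thus $\lambda_0>0$. The same inequality with $\lambda_0=1$ bounds all KKT multipliers, which proves (2).

For (3), pass to convergent subsequences of the bounded subgradients and take the limit in (5). ∎

Cover the admissible points by countably many balls from Proposition 3.6, and fix their cells. Let $(\bar u,\lambda)$ be a KKT pair of CCOPT with $\bar u=\sigma(y)$ in one of these cells, and let $I$ be the set of active constraints. For $\Lambda\in\mathbb N$ define

$$
\mathcal L(u):=J(u)+\sum_{l\in I}\lambda_l\bigl(\alpha_l-p_l(u)\bigr)+\Lambda\operatorname{dist}(u,\mathcal U).
$$

This function is weakly convex. Let $A$ be the matrix with columns $-\nabla(p_l\circ\sigma)(y)$, $l\in I$. When $y$ is good, put $H:=\nabla^2(\mathcal L\circ\sigma)(y)$.

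**Proposition 4.7.** There is a null set $\mathcal N$ such that, for $(c,\alpha)\notin\mathcal N$, every such KKT pair has the following properties.

1. The point $y$ is good, $\nabla(\mathcal L\circ\sigma)(y)=0$, and $\lambda_l>0$ for $l\in I$.
2. The matrix $\begin{pmatrix}H&A\\A^T&0\end{pmatrix}$ is non-singular. In particular, $A$ has full column rank and $\lambda$ is unique.
3. For every large $\Lambda$ there is $\mu>0$ such that
$$\mathcal L\bigl(\sigma(y')+(0,e)\bigr)\ge\mathcal L(\sigma(y'))+\mu|e| \tag{6}$$
for $y'$ near $y$ and small $e\in\mathbb R^{m-d}$. This remains true when $\mathcal L$ is formed with multipliers sufficiently close to $\lambda$.

*Proof.* It suffices to treat one cell and one set $I$. Split $c=(c',c'')\in\mathbb R^d\times\mathbb R^{m-d}$.

By (5) and the differentiability of $p_l\circ\sigma$, every $z\in\partial\psi_l(0,\bar u)$ satisfies $D\sigma(y)^Tz=-\nabla(p_l\circ\sigma)(y)$. The matrix $D\sigma(y)^T$ annihilates $N_{\mathcal U}(\bar u)$. Therefore $\nabla(\mathcal L\circ\sigma)(y)=0$. Together with the active constraints, this says that $T(y,\lambda_I,c'')=(c',\alpha_I,c'')$, where

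$$
T(y,\lambda_I,c''):=\Bigl(-\nabla_y\Bigl[F\circ\sigma+c''^Ts-\sum_{l\in I}\lambda_l\,p_l\circ\sigma\Bigr],\ \bigl(p_l(\sigma(y))\bigr)_{l\in I},\ c''\Bigr).
$$

The map $T$ is locally Lipschitz between spaces of the same dimension $m+|I|$. It is differentiable whenever $y$ is good.

For $d<m$ and $\lambda_I\ge0$, consider the Borel function

$$
\mu_\Lambda(y,\lambda_I,c''):=\min_{|e|=1}\mathcal L'\bigl(\sigma(y);(0,e)\bigr).
$$

For fixed $(y,\lambda_I)$, the directional derivative is $c''^Te$ plus the support function of a compact convex set. Thus $\mu_\Lambda=0$ only if $-c''$ lies on the boundary of that set, and this boundary is null. By Fubini's theorem, $\{\mu_\Lambda=0\}$ is null.

The triples for which $y$ is not good, some $\lambda_l$ vanishes, or some $\mu_\Lambda$ vanishes therefore form a null set. Its image under $T$ is null. By the area formula, so is the image of the set where $DT$ exists and is singular. Let $\mathcal N$ consist of all $(c,\alpha)$ whose corresponding coordinates lie in one of these images. This proves (1) and (2).

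For large $\Lambda$, the KKT inclusion gives $0\in\partial\mathcal L(\bar u)$. Hence $\mu_\Lambda\ge0$, and so $\mu_\Lambda>0$. By (G2) and weak convexity,

$$
\mathcal L(\sigma(y')+(0,e))\ge\mathcal L(\sigma(y'))+\tfrac12\mu_\Lambda|e|-C|e|^2
$$

for $y'$ near $y$. A small change of the multipliers adds a function with a small Lipschitz constant. Thus (3) holds with $\mu=\mu_\Lambda/4$. For $d=m$ it is vacuous. ∎

**Proposition 4.8.** Let $(c,\alpha)\notin\mathcal N$, and let $\bar u\in\mathcal K$ be admissible and satisfy MFCQ. Suppose that KKT points $u_k$ of $\mathrm{NLP}_{\tau_k}$ converge to $\bar u$, where $0\le\tau_k\to0$. Then $|u_k-\bar u|\le C\sqrt{\beta(\tau_k)}$ for large $k$.

*Proof.* By Lemma 4.6 and uniqueness of $\lambda$, the multipliers $\lambda^k$ converge to $\lambda$. Hence the active set at $u_k$ is $I$ for large $k$. The normal vectors in the KKT inclusions are bounded. Choose $\Lambda$ larger than their norms and large enough for (6).

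Write $\beta_k=\beta(\tau_k)$, and let $\mathcal L_k$ be $\mathcal L$ formed with $\lambda^k$. The corresponding function for $\mathrm{NLP}_{\tau_k}$ is weakly convex, is stationary at $u_k$, and differs from $\mathcal L_k$ by $O(\beta_k)$. Hence

$$
\mathcal L_k(u')\ge\mathcal L_k(u_k)-C|u'-u_k|^2-C\beta_k .
$$

Write $u_k=\sigma(y_k)+(0,e_k)$. With (6), this gives, for $y'$ near $y$,

$$
\mathcal L_k(\sigma(y'))\ge\mathcal L_k(\sigma(y_k))+\mu|e_k|-C\bigl(|y'-y_k|^2+|e_k|^2+\beta_k\bigr).
$$

Taking $y'=y_k$ yields $|e_k|\le C\beta_k$.

The gradients of $\mathcal L_k\circ\sigma$ are uniformly Lipschitz near $y$, and $z_k:=\nabla(\mathcal L_k\circ\sigma)(y_k)$ tends to zero. Taking $y'=y_k-tz_k$ with a small fixed $t>0$ yields $|z_k|^2\le C\beta_k$.

Since the constraints in $I$ are active at $u_k$, also $|p_l(\sigma(y_k))-\alpha_l|\le C\beta_k$ for $l\in I$. Consequently,

$$
|T(y_k,\lambda^k_I,c'')-T(y,\lambda_I,c'')|\le C\sqrt{\beta_k}.
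$$

The derivative of $T$ at the limit point is non-singular, so $|y_k-y|\le C\sqrt{\beta_k}$. ∎

### 4.4. Proof of Theorem 4.2

Let $\mathcal N$ be the set from Proposition 4.7. The implications (c)⇒(b) and (d)⇒(a) are immediate. Under either (a) or (b), Lemma 4.6 shows that $\bar u$ is a KKT point, so Proposition 4.7 applies.

*Statement (a) implies $H\succeq0$ on $\ker A^T$.* Take the maps $\gamma_k$ from (G3). The point $y$ is a local minimizer of the $C^2$ problem

$$
\min_{y'}J(\gamma_k(y'))\quad\text{subject to}\quad\psi_l(\tau_k,\gamma_k(y'))\le1-\alpha_l,\quad l=1,\dots,L.
$$

For large $k$, only constraints in $I$ can be active. The matrix $A_k$ of their gradients converges to $A$, so its columns are linearly independent. The multipliers of this problem therefore exist and converge to $\lambda$. In particular, they are eventually positive for all $l\in I$.

The classical second-order necessary condition gives $H_k\succeq0$ on $\ker A_k^T$, where $H_k$ is the Hessian of the Lagrangian of this problem. By (G3), $H_k\to H$. Since $A$ has full column rank, $\ker A_k^T\to\ker A^T$. The assertion follows.

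*Statement (b) implies $H\succeq0$ on $\ker A^T$.* Let $z\in\ker A^T$. The implicit function theorem gives a curve $y(t)=y+tz+o(t)$ with $p_l(\sigma(y(t)))=\alpha_l$ for $l\in I$. Its image under $\sigma$ is feasible, and $J=\mathcal L$ on it. Hence

$$
0\le J(\sigma(y(t)))-J(\bar u)=\tfrac12t^2z^THz+o(t^2).
$$

*This semi-definiteness implies (c).* Suppose $z\in\ker A^T$ and $z^THz=0$. Then $Hz$ is orthogonal to $\ker A^T$, so it lies in the range of $A$. Proposition 4.7(2) gives $z=0$. Thus $H$ is positive definite on $\ker A^T$, and $\frac12H+C_0AA^T$ is positive definite for a large $C_0$.

Let $u=\sigma(y')+(0,e)$ be feasible and near $\bar u$. Put $\Delta=y'-y$ and

$$
r(y'):=\bigl(p_l(\sigma(y'))-\alpha_l\bigr)_{l\in I}=-A^T\Delta+o(|\Delta|).
$$

Use (6), the positivity of the multipliers and the Lipschitz continuity of $p_l$. For some $\mu'>0$,

$$
J(u)=\mathcal L(u)+\sum_{l\in I}\lambda_l|p_l(u)-\alpha_l|\ge\mathcal L(\sigma(y'))+\mu'|e|+\mu'|r(y')| .
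$$

Near $y$ one has $\mu'|r|\ge C_0|r|^2$. Therefore

$$
J(u)-J(\bar u)\ge\Delta^T\bigl(\tfrac12H+C_0AA^T\bigr)\Delta+o(|\Delta|^2)+\mu'|e|,
$$

which gives (c).

*Statement (c) implies (d).* Let $u_\tau$ minimize $J$ over the intersection of $M(\tau)$ with a closed ball around $\bar u$ on which (c) holds. Lemma 4.6(1) gives $J(u_\tau)\le J(\bar u)+C\beta(\tau)$. Since $u_\tau\in\mathcal K$, it follows that $|u_\tau-\bar u|^2\le C\beta(\tau)$. For small $\tau$, the point $u_\tau$ is interior to the ball and hence belongs to $X(\tau)$. This completes part (1).

*Part (2).* If $X(0)$ were infinite, a sequence of distinct local minimizers would converge to a point of $\mathcal K$. This contradicts Lemma 4.6(2) and Proposition 4.8 with $\tau_k=0$. So $X(0)$ is finite, and (d) bounds the distance from each of its points to $X(\tau)$.

Conversely, suppose that $\tau_k\searrow0$, $u_k\in X(\tau_k)$ and $\operatorname{dist}(u_k,X(0))/\sqrt{\beta(\tau_k)}\to\infty$. A subsequence converges to some $\bar u\in\mathcal K$. Part (1) gives $\bar u\in X(0)$, and Proposition 4.8 gives a contradiction. ∎

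### 4.5. Proof of Theorem 4.3

*Step 1: MFCQ holds generically.* This step uses Sard's theorem in a standard way; compare Bolte, Hochart, and Pauwels (2018).

Split $\mathcal U$ into cells on which all $p_l$ are $C^{m+1}$. The critical values of each map $(p_l\circ\sigma)_{l\in I}$ form a definable null set, whose closure is also null. Exclude all $\alpha$ for which some $\alpha_I$ lies in such a closure.

At an admissible feasible point $\sigma(y)$ there is then a vector $z$ with $\nabla(p_l\circ\sigma)(y)^Tz>0$ for all active $l$. MFCQ holds with $\tilde u=\sigma(y+tz)$ for small $t>0$.

Let $O$ be the set of remaining $\alpha$ for which all points of $\mathcal K$ are admissible. It is open, by Lemma 3.4, compactness of $\mathcal U$ and upper semi-continuity of $p_l$.

Write $\pi=(c,\alpha)$. The sets $X(\tau)$ depend definably on $(\tau,\pi)$. By Theorem 4.2, for almost every $\pi\in\mathbb R^m\times O$ they converge to the finite set $X(0)$. If $\mathcal K$ is empty, all these sets are empty.

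If uniqueness of the approximating point, or the rate, fails on a non-null subset of $\mathbb R^m\times O$, then by definability it fails on a ball on which this convergence holds. On that ball, the local minimizers witnessing the failure can be selected definably.

*Step 2: two identities.* Fix $\tau$ and $\alpha$. Let $u(c)$ be a $C^2$ branch of local minimizers, with value $\mathcal V(c)=F(u(c))+c^Tu(c)$. The feasible set does not depend on $c$. Hence $\hat c\mapsto\mathcal V(\hat c)+(c-\hat c)^Tu(\hat c)$ has a local minimum at $\hat c=c$. The first- and second-order conditions give

$$
\nabla\mathcal V(c)=u(c),\qquad\nabla^2\mathcal V(c)\preceq0. \tag{7}
$$

Next let $u$ and $\hat u$ be KKT points of $\mathrm{NLP}_\tau$ for the perturbations $c$ and $\hat c$, both in the neighbourhood of Lemma 4.6. Their Lagrangians are weakly convex with a common modulus $\rho'$. Hence

$$
F(\hat u)+c^T\hat u\ge F(u)+c^Tu-\tfrac{\rho'}2|\hat u-u|^2 .
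$$

Adding the symmetric inequality gives

$$
(c-\hat c)^T(u-\hat u)\le\rho'|u-\hat u|^2. \tag{8}
$$

*Step 3: uniqueness.* Suppose that, on a ball of parameters, two distinct definable branches $u^1(\tau,\pi),u^2(\tau,\pi)\in X(\tau)$ have the same limit $\bar u(\pi)$. By $(*)$ and Lemma 4.4, on a smaller ball they are $C^2$ in $\pi$, with derivatives bounded uniformly for small $\tau$.

Fix $(c_0,\alpha)$ in this ball and suppress $\alpha$. Let $\rho'$ be the modulus in (8) near $\bar u(c_0)$, and take $\rho''>\rho'$. The next argument uses the resolvent idea of Minty (1962). Let $c_\tau$ maximize

$$
\mathcal V^2(\tau,c)-c^Tu^1(\tau,c_0)-\frac{|c-c_0|^2}{2\rho''}
$$

over a small closed ball around $c_0$, where $\mathcal V^2$ is the value of the second branch. By (7),

$$
|c_\tau-c_0|\le2\rho''|u^2(\tau,c_0)-u^1(\tau,c_0)|\to0 .
$$

So $c_\tau$ is interior for small $\tau$, and

$$
c_\tau-c_0=\rho''\bigl[u^2(\tau,c_\tau)-u^1(\tau,c_0)\bigr].
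$$

Both points on the right converge to $\bar u(c_0)$, so (8) applies and forces them to coincide. Then $c_\tau=c_0$, and hence $u^2(\tau,c_0)=u^1(\tau,c_0)$, a contradiction. This proves the one-to-one correspondence.

*Step 4: the rate.* Suppose that, on a ball where uniqueness holds, a definable branch $u(\tau,\pi)\to\bar u(\pi)$ satisfies $|u-\bar u|/\tau\to\infty$.

The point $\bar u$ is isolated in $X(0)$, so it is a strict local minimizer. By Lemma 4.6(1) and $M(\tau)\subset\mathcal K$, the minimizers of $J$ over $M(\tau)$ in a small closed ball converge to $\bar u$. By uniqueness they equal $u(\tau,\pi)$. Therefore

$$
0\le\mathcal V(\tau,\pi)-\mathcal V(0,\pi)\le C(\pi)\,\tau .
$$

The definable quotient $[\mathcal V(\tau,\pi)-\mathcal V(0,\pi)]/\tau$ thus has a finite pointwise limit. Apply Lemma 4.4 to this quotient together with $u(\tau,\pi)$. On a smaller ball, the gradient of the quotient in $c$ stays bounded. By (7), that gradient is $(u-\bar u)/\tau$, a contradiction. ∎

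## 5. Examples

In all three examples, $\xi$ is a scalar standard normal variable with distribution function $\Phi$, $z_\alpha=\Phi^{-1}(\alpha)$, and the logistic smoothing is used.

**Example 5.1 – The perturbation cannot be omitted.** Let $g=\xi-u_2$, $\mathcal U=[-1,1]\times[z_\alpha-1,z_\alpha+1]$, $c=0$ and

$$
F(u)=u_2+u_1^3-3(u_2-z_\alpha)u_1 .
$$

The chance constraint is $u_2\ge z_\alpha$. Its approximation is $u_2\ge z_\alpha+t_\tau$, where $t_\tau>0$ and $t_\tau\to0$.

At $u_\tau=(\sqrt{t_\tau},z_\alpha+t_\tau)$ one has $\partial_1F=0$, $\partial_1^2F>0$ and, for small $\tau$, $\partial_2F>0$. So $u_\tau$ is a strict local minimizer of $\mathrm{NLP}_\tau$. Its limit $(0,z_\alpha)$ is not a local minimizer of CCOPT, because $F(u_1,z_\alpha)=z_\alpha+u_1^3$.

All points are admissible and $\nabla p\ne0$. Thus Theorems 4.4(1) and 4.13(1b) of Geletu et al. (2015) need an additional hypothesis.

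**Example 5.2 – Non-differentiability persists under perturbation.** Let $F=0$, let $\mathcal U$ be a large box, and impose jointly

$$
g_{1,2}=\xi-u_3\pm(u_1-u_2^2)\le0 .
$$

Then $p(u)=\Phi(u_3-|u_1-u_2^2|)$, and all points are admissible by (B). For $c_3>|c_1|>0$, the point

$$
u_2=-\frac{c_2}{2c_1},\qquad u_1=u_2^2,\qquad u_3=z_\alpha
$$

is a KKT point satisfying MFCQ, provided it is interior to the box. The function $p$ is not differentiable there.

The point is a local minimizer if $c_1>0$ and a saddle if $c_1<0$. First-order conditions do not distinguish the two cases. By Theorem 4.2, for almost all parameters the point attracts local solutions exactly when $c_1>0$.

**Example 5.3 – Transversality cannot be omitted.** Let $F=0$, $\mathcal U=[-1,1]\times[0,2]$, $0<z_\alpha<2$ and

$$
g(u,\xi)=(\xi-u_2)\bigl((\xi-4)^2-u_1^2\bigr).
$$

Then

$$
p(u)=\Phi(u_2)+\Phi(4+|u_1|)-\Phi(4-|u_1|).
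$$

This function is Lipschitz, $\partial_2p>0$, and $\Pr\{g=0\}=0$. Transversality fails only at $u_1=0$, $\xi=4$.

Put $\Gamma=2\phi(4)/\phi(z_\alpha)$ and suppose $c_1>\Gamma c_2>0$. The point $\bar u=(0,z_\alpha)$ is not a local minimizer, since decreasing $u_1$ preserves feasibility and lowers the objective. Nevertheless, it is a limit of local minimizers.

To see this, put $r=\sqrt{\delta(\tau)}$ and $u=\bar u+rx$. For fixed $s$, one has $\tau s-\delta=-r^2(1+o(1))$. At this threshold, the simple root of $g$ moves by $O(r^2)$. Near $\xi=4$, the inequality $g\le\tau s-\delta$ becomes

$$
(\xi-4)^2\le r^2\bigl(x_1^2-x_0^2+o(1)\bigr),\qquad x_0:=(4-z_\alpha)^{-1/2}.
$$

The bound $\Pr\{|g|\le t\}\le C\sqrt t$ permits dominated convergence in $s$. Since $a(\tau)-1=o(r)$,

$$
\frac{1-\alpha-\psi(\tau,\bar u+rx)}{r\,\phi(z_\alpha)}\longrightarrow x_2+\Gamma\sqrt{(x_1^2-x_0^2)_+}
$$

locally uniformly in $x$.

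Minimize $c^Tx$ subject to this limit being non-negative. For $x_1>x_0$, eliminating $x_2$ leaves the function

$$
c_1x_1-c_2\Gamma\sqrt{x_1^2-x_0^2}.
$$

It is strictly convex, and its derivative increases from $-\infty$ to $c_1-\Gamma c_2>0$. The limit problem therefore has a strict local minimizer $x^*$. Increasing $x_2$ gives strictly feasible points arbitrarily close to $x^*$.

Minimizing the rescaled $\mathrm{NLP}_\tau$ over a small ball around $x^*$ now gives local minimizers $x_\tau\to x^*$. Hence $\bar u+rx_\tau\in X(\tau)$ converges to $\bar u$. This happens for an open set of parameters $(c,\alpha)$.

## 6. Conclusions

A smooth approximation with guaranteed feasibility can produce local solutions whose limits are not locally optimal for the chance constrained problem. Under the admissibility conditions and MFCQ, this happens only for a null set of linear perturbations and reliability levels. Outside that set, the approximation recovers exactly the local solutions of CCOPT, including those at which a joint probability function is not differentiable. The proof rests on the sign of the unbounded term in the curvature formula, which lets second-order information pass from definable integrals to general densities and smoothing functions.

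The results concern exactly evaluated expectations, so sampling and cubature errors are not covered. Two further questions remain open here. One is whether the analytic or semialgebraic structure of joint inequalities can be replaced by finite smoothness. The other is whether the one-to-one correspondence of Theorem 4.3 extends to the logistic smoothing.
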